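# Calibrated Prediction without Target Data under Bounded Covariate Shift from a Known Source

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster that is calibrated in training can be badly miscalibrated after deployment. The usual remedies need unlabeled examples from the deployment distribution, and each depends on its own model of the shift. We bound how much these examples can be worth. Suppose that the source covariate distribution is known, the importance weights are at most $U$, and the model restricts the labeling function and the target distribution separately. Suppose also that some algorithm recalibrates every given classifier to error $\epsilon$ from $n$ labeled source and $m$ unlabeled target examples. We prove that, for fixed numbers of classes and bins, $O(nm\log U/\epsilon^2)$ source labels alone then yield one randomized forecaster that is $O(\epsilon)$-calibrated on all targets of the model at once. Its Brier score matches, up to $O(\epsilon)$, that of any given adaptation method using $m$ target examples. We assume nothing about how the original algorithm works. The result extends to several competing models, with no need to know which is correct. For $n\gtrsim U$, the dependence on $n$, $m$ and $U$ is optimal in the worst case. Our algorithm is not computationally efficient, and in general none can be if pseudorandom functions exist.

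## 1 Introduction

Predicted probabilities are useful only if they remain accurate where the model is deployed. Park et al. (2020) study this problem under covariate shift with bounded importance weights. They recalibrate a given classifier by training a source-discriminator and a feature map on unlabeled target examples, and they attribute their gains over temperature scaling to these examples.

However, two basic questions remain. First, are the target examples necessary? A deployed model may meet many targets, none of which is available during training. Second, how should one choose among methods? Each works only under assumptions on the labels or the shift, and there are no target labels with which to compare them.

We answer both questions when the source covariate distribution is known or accurately estimated. A *model* is any set of labeling functions together with any set of targets whose importance weights are at most $U$. We show that whenever recalibration is possible in a model, it can be replaced by a single forecaster trained without target data. Each target example is worth at most $O(\log U/\epsilon^2)$ further copies of the labeled sample.

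The difficulty is that a recalibration algorithm need not estimate the weights or the labeling function, so we cannot extract either from it. Instead, we regard each possible target sample as a *test*: we hold that sample fixed, and ask whether the algorithm responds alike to real and to simulated source labels. The law of $m$ target examples has density at most $U^m$ relative to that of $m$ source examples. Passing the tests for all targets therefore costs only $m\log U$ in a union bound, however many targets there are.

Under the assumptions above, our contributions are:

(i) a reduction from calibration without target data to recalibration with it, which preserves sharpness and handles $M$ competing models with logarithmic dependence on $M$ (Sections 4 and 5);

(ii) lower bounds showing that $nm\log U$ is optimal for $n\gtrsim U$, and that combining just two models can require order $nm$ examples even when target data are available (Section 6);

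(iii) an entropy characterization of the smallest feasible product $nm$, and counterexamples that mark the limits of the reduction (Appendix A). In particular, the reduction fails if the original algorithm guarantees only accuracy.

## 2 Related Work

**Calibration.** Park et al. (2020) and Pampari and Ermon (2020) calibrate under shift using estimated importance weights. The work closest to ours is the *universal adaptability* of Kim et al. (2022); see also Ye and Li (2026). They show that multicalibration (Hébert-Johnson et al., 2018) with respect to a class of weights gives target-independent estimates that compete with weighting by members of that class.

Hu et al. (2022) characterize the sample complexity of the weaker requirement of multiaccuracy by a metric entropy, for a known covariate distribution. Hu and Peale (2023) give a distribution-free characterization, and show that multicalibration can be much harder than multiaccuracy for a fixed distribution. These results concern learners that have no target data. They leave open whether an arbitrary learner with target data can succeed where all such learners fail. To our knowledge, Theorem 1 is the first general answer.

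**Domain adaptation.** Bounded weights alone do not make adaptation possible with a sample size independent of the domain (Ben-David and Urner, 2012), so some model is needed. Garg et al. (2022) study the estimation of target accuracy, which is the only ability we require of the original algorithm. Model selection by importance weighting (Sugiyama et al., 2007; You et al., 2019; Dinu et al., 2023) requires accurate weights. Multiply robust estimators (Han and Wang, 2013) combine fitted weight and regression models. Our models and algorithms can be arbitrary.

**Techniques.** The idea of repeating one party's message to cover all messages of the other comes from simultaneous communication (Babai and Kimmel, 1997). We combine it with defensive forecasting (Vovk et al., 2005), forecast hedging (Foster and Hart, 2021), and the online-to-batch approach to multicalibration (Gupta et al., 2022). Comparing real with simulated labels follows Dwork et al. (2021), and deriving loss guarantees from that comparison follows Gopalan et al. (2023).

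## 3 Problem Formulation

**Calibrated prediction.** Let $\mathcal X$ be a finite covariate space; our label bounds do not depend on its size. Let $\Delta$ be the simplex over $K$ labels. Forecasters $f$, possibly randomized classifiers $h$, and the true *labeler* $\eta$ are all maps $\mathcal X\to\Delta$. The one-hot label $\mathbf y$ has conditional mean $\eta(x)$ under both the source covariate distribution $p$ and the target $q$.

A *randomized forecaster* $\nu$ is a finitely supported distribution over forecasters, sampled afresh for each prediction. Fix a partition of $[0,1]$ into $B$ bins. Its calibration error and Brier score are

$$
\mathrm{ECE}_q(\nu)=\max_{\ell}\sum_{b=1}^B\Big|\mathbb E\big[(f(x)_\ell-\eta(x)_\ell)\,\mathbf 1\{f(x)_\ell\in\text{bin }b\}\big]\Big|,
\qquad
\mathrm{BS}_q(\nu)=\mathbb E\|f(x)-\mathbf y\|^2,
$$

where $x\sim q$ and $f\sim\nu$. The selector $\ell$ is either a fixed class or the top label of $f(x)$. Thus ECE covers both class-wise and confidence calibration.

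**Recalibration with covariate shift.** A *model* $(\mathcal F,\mathcal Q)$ consists of nonempty sets of labelers and targets. Every pair in $\mathcal F\times\mathcal Q$ is allowed. Let $P_\eta$ be the law of $n$ labeled source examples.

An *$(n,m,\epsilon)$-evaluator* for the model is a function $A(h;S,T)\in[0,1]$ such that

$$
\Big|\mathbb E_{S\sim P_\eta,\,T\sim q^m}A(h;S,T)-\mathbb E_{x\sim q}\langle\eta(x),h(x)\rangle\Big|\le\epsilon
\tag{1}
$$

for every classifier $h$, every $\eta\in\mathcal F$ and every $q\in\mathcal Q$. That is, it estimates target accuracy with small bias. Its variance may be large.

Recalibration implies evaluation. Suppose an algorithm equips any given classifier with confidences whose target calibration error is at most $\epsilon$ in expectation. That error bounds the gap between mean confidence and accuracy. Reporting the confidence at one extra target example therefore satisfies (1). A randomized $h$ is handled by drawing a deterministic classifier from it, and internal randomness is averaged out.

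**Sharpness.** An *adapter* is any map from $m$ target examples to a forecaster. An example is the pipeline of Park et al. with its labeled training set and random seed fixed. We seek a forecaster that is calibrated on every target and whose Brier score competes with given adapters, although it sees no target examples.

## 4 Upper Bound on Calibration Error without Target Data

We first express both goals through residuals (Section 4.2). We then bound the residuals by three terms that can be estimated from source data (Sections 4.3 and 4.4).

### 4.1 Assumptions

Let $n,m\ge1$ and $U\ge2$. We are given models $(\mathcal F_j,\mathcal Q_j)$ for $j=1,\dots,M$, and assume the following.

- **(A1)** The source covariate distribution $p$ is known.
- **(A2)** Every $q\in\mathcal Q_j$ satisfies $q\le Up$.
- **(A3)** Each model has an $(n,m,\epsilon)$-evaluator $A_j$.

The evaluator $A_j$ may behave arbitrarily outside its model. Since (1) and (A2) are preserved under limits, we take each $\mathcal Q_j$ to be closed. For functions $\mathcal X\to\mathbb R^K$, write $\langle a,b\rangle_p=\mathbb E_p\langle a(x),b(x)\rangle$.

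### 4.2 Residuals

A *probe* $\kappa$ maps a forecaster $f$ and a sample $T'\in\mathcal X^m$ to a classifier. Its residual is

$$
R_q(\nu,\kappa)=\mathbb E_{f\sim\nu,\;T'\sim q^m,\;x\sim q}\big\langle\eta(x)-f(x),\,\kappa(f,T')(x)\big\rangle .
$$

Given adapters $\mathsf{Ad}_1,\dots,\mathsf{Ad}_M$, let $\mathcal K_0$ contain the following probes:

- for each selector $\ell$ and set $J$ of bins, the classifier that predicts $\ell$ when $f(x)_\ell$ lies in a bin of $J$, and otherwise predicts uniformly at random;
- the probes $\kappa(f,T')=f$ and $\kappa(f,T')=\mathsf{Ad}_i(T')$.

Then $|\mathcal K_0|\le(K+1)2^B+M+1$. If $|R_q(\nu,\kappa)|\le r$ for all $\kappa\in\mathcal K_0$, we have

$$
\mathrm{ECE}_q(\nu)\le2r,\qquad
\mathrm{BS}_q(\nu)\le\min_i\mathbb E_{T'\sim q^m}\mathrm{BS}_q(\mathsf{Ad}_i(T'))+4r .
\tag{2}
$$

For the first inequality, note that $\eta(x)-f(x)$ is orthogonal to the uniform vector. Then take $J$ to be the bins with positive error, and the bins with negative error. The second follows by taking $a=\mathsf{Ad}_i(T')$ in the pointwise identity

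$$
\|f-\eta\|^2-\|a-\eta\|^2=2\langle\eta-f,a-f\rangle-\|a-f\|^2 .
$$

From now on, $\mathcal K$ is any finite set of probes. For $s\in\{\pm1\}$, define

$$
u_{s,\kappa,q}(f)(x)=s\,\frac{q(x)}{p(x)}\,\mathbb E_{T'\sim q^m}\kappa(f,T')(x),
$$

with $0/0=0$. Then $sR_q(\nu,\kappa)=\mathbb E_{f\sim\nu}\langle\eta-f,u_{s,\kappa,q}(f)\rangle_p$.

### 4.3 Simulated Labels

We cannot run $A_j$ on labels drawn from an arbitrary forecaster and expect (1) to hold. We can, however, draw one labeler from $\mathcal F_j$ at random and use it for the entire sample. Accordingly, let

$$
C_j=\overline{\operatorname{conv}}\,\{(\eta',P_{\eta'}):\eta'\in\mathcal F_j\}.
$$

This set is compact and finite-dimensional. The expression inside (1) is linear in the pair $(\eta,P_\eta)$. Hence every $(f^j,P^j)\in C_j$ satisfies

$$
\Big|\mathbb E_{S\sim P^j,\,T\sim q^m}A_j(h;S,T)-\mathbb E_q\langle f^j,h\rangle\Big|\le\epsilon
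\quad\text{for all }h\text{ and }q\in\mathcal Q_j .
\tag{3}
$$

Let $C_0=\Delta^{\mathcal X}$. A *joint forecast* is a point $v=(v^0,\dots,v^M)\in C_0\times\dots\times C_M$. We write $v^0=f$ for the forecaster to be deployed, and $v^j=(f^j,P^j)$ for the auxiliary forecast of model $j$.

For $\tau=(s,\kappa,T,T')$ with $T,T'\in\mathcal X^m$, define the test

$$
g^j_\tau(v)=s\Big(\mathbb E_{S\sim P_\eta}A_j(\kappa(f,T');S,T)-\mathbb E_{S\sim P^j}A_j(\kappa(f,T');S,T)\Big).
$$

This definition involves no target distribution. If $\eta\in\mathcal F_j$ and $q\in\mathcal Q_j$, then (1) and (3) give

$$
\langle\eta-f^j,u_{s,\kappa,q}(f)\rangle_p\le2\epsilon+\mathbb E_{T,T'\sim q^m}\,g^j_{(s,\kappa,T,T')}(v),
\tag{4}
$$

where $T$ and $T'$ are independent.

### 4.4 Importance Weighting

It remains to compare $f^j$ with $f$. Both are known to the learner, so it can find the target on which they disagree most. Let $u^j(v)$ maximize $\langle f^j-f,u\rangle_p$ over the compact set

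$$
\mathcal U_j(f)=\{u_{s,\kappa,q}(f):s=\pm1,\ \kappa\in\mathcal K,\ q\in\mathcal Q_j\}.
$$

Define two further tests,

$$
g^j_*(v)=\langle f^j-\eta,u^j(v)\rangle_p,\qquad g^0_j(v)=\langle\eta-f,u^j(v)\rangle_p .
$$

Both are importance-weighted source residuals with known weights. By the choice of $u^j(v)$,

$$
\langle f^j-f,u\rangle_p\le g^j_*(v)+g^0_j(v)\quad\text{for all }u\in\mathcal U_j(f).
\tag{5}
$$

### 4.5 Main Result

Let $\pi$ be a finitely supported distribution over joint forecasts, and let $\nu$ be the law of $f$ under $\pi$. Adding (4) and (5) shows that, for $\eta\in\mathcal F_j$ and $q\in\mathcal Q_j$,

$$
sR_q(\nu,\kappa)\le2\epsilon
+\mathbb E_\pi\mathbb E_{T,T'\sim q^m}\,g^j_{(s,\kappa,T,T')}
+\mathbb E_\pi g^j_*+\mathbb E_\pi g^0_j .
\tag{6}
$$

Section 5 makes each of the last three terms at most $\delta/3$, which yields our main result.

**Theorem 1.** *Assume (A1)–(A3). Let $\mathcal K$ be a finite set of probes and let $\delta,\beta\in(0,1)$. There is an algorithm that draws*

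$$
N=O\!\left(\frac{(n+U)\big(m\log U+\log(M|\mathcal K|/\beta)\big)}{\delta^2}\right)
$$

*labeled source examples and no target examples, and returns a randomized forecaster $\nu$ with the following property. For every labeler $\eta$, with probability at least $1-\beta$,*

$$
|R_q(\nu,\kappa)|\le2\epsilon+\delta
$$

*simultaneously for all $\kappa\in\mathcal K$, all $j$ with $\eta\in\mathcal F_j$, and all $q\in\mathcal Q_j$. If $M=1$, the factor $n+U$ can be replaced by $n$.*

*In particular, for $\mathcal K=\mathcal K_0$ we have $\log|\mathcal K|=O(B+\log(KM))$, and all these targets satisfy*

$$
\mathrm{ECE}_q(\nu)\le4\epsilon+2\delta,\qquad
\mathrm{BS}_q(\nu)\le\min_i\mathbb E_{T'\sim q^m}\mathrm{BS}_q(\mathsf{Ad}_i(T'))+8\epsilon+4\delta .
$$

The algorithm is not told which model is correct, and it does not use $\epsilon$. Since one event covers all targets, the target may drift within a correct model or be chosen after $\nu$ is published.

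## 5 Algorithm

We assign a player to each coordinate of the joint forecast. Each player places exponential weights on its own tests, so an incorrect model cannot spoil the guarantee of a correct one.

### 5.1 Hedged Forecasts

The tests can be discontinuous in $v$. We handle this by randomizing, using the standard gradient argument of Zinkevich (2003).

**Lemma 2.** *Let $\Phi_j$ be a bounded map from $C_0\times\dots\times C_M$ to the ambient space of $C_j$, for each $j$. For every $\lambda>0$, there is a finitely supported $\pi$ such that*

$$
\mathbb E_{v\sim\pi}\langle\Phi_j(v),z-v^j\rangle\le\lambda\quad\text{for all }j\text{ and all }z\in C_j .
$$

*Proof.* Start at any $v_1$, and let $v^j_{i+1}$ be the Euclidean projection of $v^j_i+\alpha\Phi_j(v_i)$ onto $C_j$. Then

$$
2\alpha\langle\Phi_j(v_i),z-v_i^j\rangle\le\|v_i^j-z\|^2-\|v_{i+1}^j-z\|^2+\alpha^2\|\Phi_j(v_i)\|^2 .
$$

Take $\pi$ uniform on $v_1,\dots,v_I$ and $\alpha=I^{-1/2}$. Summing over $i$ bounds the expectation by $O(I^{-1/2})$, which is at most $\lambda$ for large $I$. ∎

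### 5.2 Exponential Weights

Player $0$ has the tests $g^0_1,\dots,g^0_M$, with uniform prior $\mu_0$. Player $j\ge1$ has the tests $g^j_*$ and $g^j_\tau$. Its prior $\mu_j$ gives mass $1/2$ to $*$. Otherwise it draws $s$ and $\kappa$ uniformly, and $T,T'$ independently from $p^m$.

Put $z^0=\eta$, and $z^j=(\eta,P_\eta)$ for $j\ge1$. Every test of player $j$ takes values in $[-1,1]$. It has the form $\langle\Phi(v),z^j-v^j\rangle$, where the coefficient map $\Phi$ is bounded and does not depend on $\eta$.

Set

$$
\lambda=\frac{\delta}{24},\qquad \Lambda=4M|\mathcal K|U^{2m},\qquad \beta'=\frac{\beta}{2M+2},\qquad k=\left\lceil\frac{288\log(\Lambda/\beta')}{\delta^2}\right\rceil,
$$

and $\bar n=\max\{n,\lceil U\rceil\}$. In round $t=1,\dots,k$, the algorithm does the following.

1. Each player $j$ gives its test $i$ a probability proportional to $\mu_j(i)\exp\big(\lambda\sum_{t'<t}\hat g^j_{i,t'}\big)$.
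2. Apply Lemma 2 to the resulting averages of the coefficient maps, obtaining $\pi_t$.
3. Draw $\bar n$ fresh labeled source examples. Let $\hat g^j_{i,t}$ be the $\pi_t$-average of the empirical version of test $i$.

The empirical version of $g^j_\tau$ uses the first $n$ examples in place of the expectation over $S\sim P_\eta$. For the other tests, it replaces $\eta(x)$ by $\mathbf y$ and averages over all $\bar n$ examples.

The algorithm returns the law $\nu$ of $f$ under $\pi=\frac1k\sum_t\pi_t$.

*Proof of Theorem 1.* Let $g^j_{i,t}=\mathbb E_{\pi_t}g^j_i$. This is the conditional mean of $\hat g^j_{i,t}$ given the earlier rounds. Writing $\mathbb E_t$ for that conditional expectation, we claim

$$
\mathbb E_t\exp\big(\pm\lambda(\hat g^j_{i,t}-g^j_{i,t})\big)\le e^{\lambda^2}.
\tag{7}
$$

For the tests indexed by $\tau$, this follows from Hoeffding's lemma because $A_j\in[0,1]$. Each other empirical test averages $\bar n$ independent terms. These are bounded by $U$ in absolute value, and have second moment at most $U$ because $\mathbb E_p(q/p)^2\le U$. Averaging over $\pi_t$ preserves both bounds. Since $2\lambda U/\bar n\le1$ and $e^a\le1+a+a^2$ for $|a|\le1$, the left side of (7) is at most $(1+\lambda^2U/\bar n^2)^{\bar n}\le e^{\lambda^2}$.

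Call player $j$ *correct* if $j=0$ or $\eta\in\mathcal F_j$. Fix a correct player and define

$$
W_t=\mathbb E_{i\sim\mu_j}\exp\Big(\lambda\sum_{t'\le t}\hat g^j_{i,t'}\Big),\qquad
W'_t=\mathbb E_{i\sim\mu_j}\exp\Big(\lambda\sum_{t'\le t}(g^j_{i,t'}-\hat g^j_{i,t'})\Big).
$$

Since $z^j\in C_j$, Lemma 2 shows that $g^j_{i,t}$ has average at most $\lambda$ under the weights of step 1. By (7),

$$
\mathbb E_t\exp(\lambda\hat g^j_{i,t})\le e^{\lambda^2}(1+\lambda g^j_{i,t}+\lambda^2).
$$

Therefore $\mathbb E_tW_t\le e^{3\lambda^2}W_{t-1}$. Inequality (7) also gives $\mathbb E_tW'_t\le e^{\lambda^2}W'_{t-1}$. By Markov's inequality and a union bound, with probability at least $1-\beta$ all correct players satisfy

$$
W_k\le e^{3\lambda^2k}/\beta',\qquad W'_k\le e^{\lambda^2k}/\beta' .
$$

Work on this event. For any probability distribution $\mu'\le\Lambda\mu_j$ and any function $Z$ of the test, Jensen's inequality gives $\mathbb E_{\mu'}Z\le\log(\Lambda\,\mathbb E_{\mu_j}e^Z)$. Apply this to the exponents of $W_k$ and $W'_k$, add, and divide by $\lambda k$:

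$$
\mathbb E_{i\sim\mu'}\mathbb E_\pi g^j_i\le\frac{2\log(\Lambda/\beta')}{\lambda k}+4\lambda\le\frac\delta3 .
\tag{8}
$$

This holds for all such $\mu'$ at once. Point masses bound the last two terms of (6). For the remaining term, let $\mu'$ fix $(s,\kappa)$ and draw $T,T'$ from $q^m$. By (A2), its density relative to $\mu_j$ is at most $4|\mathcal K|U^{2m}\le\Lambda$. Thus (6) gives $|R_q(\nu,\kappa)|\le2\epsilon+\delta$, and (2) gives the stated consequences. The algorithm uses $k\bar n$ labels.

If $M=1$, set $f=f^1$ and delete player $0$ and the test $*$. Then (4) alone bounds the residual, and $n$ examples per round suffice. ∎

### 5.3 Deterministic Forecasters and Estimated Sources

Randomization can be removed by the usual boosting procedure for multicalibration, at a higher label cost.

**Corollary 3.** *Theorem 1 holds with a deterministic forecaster and residual bound $4\epsilon+5\delta$, using $O(U/\delta^2)$ times the displayed number of labels, with $\beta$ replaced there by $\beta\delta^2/U$.*

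*Proof.* Let $r=2\epsilon+\delta$, and start at any $f$. Apply Theorem 1 with the first argument of each probe frozen at $f$, and let $\bar f$ be the mean of the output. Then $|\langle\eta-\bar f,u\rangle_p|\le r$ for every correct model $j$ and every $u\in\mathcal U_j(f)$.

For each $j$, let $u^j$ maximize $\langle\bar f-f,u\rangle_p$ over $\mathcal U_j(f)$. Estimate $\langle\eta-f,u^j\rangle_p$ to within $\delta$ from fresh labels. By Bernstein's inequality, this fits within the same label bound.

If some estimate is at least $2\delta$, replace $f$ by the pointwise projection of $f+\delta u^j/U$ onto $\Delta$, and repeat. Since $\|u^j\|_p^2\le U$, this lowers $\|f-\eta\|_p^2\le2$ by at least $\delta^2/U$. There are thus at most $2U/\delta^2$ updates. At termination, for every correct $j$ and $u\in\mathcal U_j(f)$,

$$
\langle\eta-f,u\rangle_p\le r+\langle\bar f-f,u^j\rangle_p\le2r+\langle\eta-f,u^j\rangle_p\le2r+3\delta .
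$$

A union bound over the stages completes the proof. ∎

Next, suppose that $p$ is unknown. Let model $j$ consist of $\mathcal F_j$ and a set $\mathcal D_j$ of pairs $(p,q)$ with $q\le Up$, and let $A_j$ satisfy (1) on all of $\mathcal F_j\times\mathcal D_j$.

**Corollary 4.** *Suppose the learner is given $\tilde p$ with $\mathrm{TV}(p,\tilde p)\le\zeta$, where $\zeta=c\min\{\delta/(n+Um),\,\beta/N\}$ for a small absolute constant $c$. Then Theorem 1 holds for all $q$ such that $\eta\in\mathcal F_j$ and $(p,q)\in\mathcal D_j$ for some $j$.*

*Proof.* Consider any $(p',q)\in\mathcal D_j$ with $\mathrm{TV}(p',\tilde p)\le\zeta$. The set $\{p'>2\tilde p\}$ has $p'$-mass at most $2\zeta$. Conditioning $q$ on its complement gives a distribution $\tilde q\le4U\tilde p$ with $\mathrm{TV}(q,\tilde q)\le2U\zeta$.

For source $\tilde p$ and these targets $\tilde q$, the evaluator $A_j$ has bias at most $\epsilon+n\zeta+2(m+1)U\zeta$. Apply Theorem 1 to these models with $\delta/2$ and $\beta/2$. Drawing the labeled examples from $p$ adds at most $N\zeta$ to the failure probability. Replacing $\tilde q$ by $q$ changes each residual by at most $4(m+1)U\zeta$. ∎

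The estimate $\tilde p$ needs only unlabeled source examples, although their number may depend on $|\mathcal X|$.

## 6 Lower Bounds

**The cost of removing target data.** Taking $\gamma$ to be a constant multiple of $\epsilon$ below shows that the term $nm\log U/\epsilon^2$ in Theorem 1 is optimal up to a factor $\log(1/\epsilon)$.

**Theorem 5.** *There are absolute constants $c,C>0$ with the following property. Let $\epsilon,\gamma\in(0,1/4]$, and let $U\ge2^{12}$, $m\ge1$ and $n\ge CU\epsilon^{-1}\log(1/\epsilon)$ be integers. There is a binary model satisfying (A1)–(A3) such that every learner with no target data and*

$$
N\le\frac{c\,nm\log U}{\gamma^2\log(1/\epsilon)}
$$

*labels has $\sup_{q\in\mathcal Q}\mathrm{ECE}_q\ge\gamma$ with probability at least $2/3$, for some $\eta\in\mathcal F$.*

*Proof.* Put $L=2\log(2/\epsilon)$, $d=\lfloor nm/(UL)\rfloor$ and $D=Ud$. For large $C$, we have $d\ge2m/\epsilon$ and $nm/(2L)\le D\le nm/L$. Let $p$ be uniform on $D$ points. Let $\mathcal Q$ contain the uniform distributions on $d$-subsets, and let $\mathcal F$ contain all labelers.

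The evaluator finds the first target example $x$ that also occurs in $S$. It returns $h(x)_y$, where $y$ is the first label observed at $x$, and returns $0$ if there is no match. Given a match, $x\sim q$ by symmetry, so the bias is at most the probability of no match.

The expected number of repeats in $T$ is at most $m^2/(2d)$. Hence $T$ has at least $m/2$ distinct points, except with probability $m/d\le\epsilon/2$. The source sample then misses all of them with probability at most $e^{-nm/(2D)}\le\epsilon/2$. This proves (A3).

For the lower bound, let $\eta(x)_1=1/2+\gamma\sigma_x$ with independent uniform signs $\sigma_x$. Suppose $N\le D\log U/(64\gamma^2)$, and condition on the source covariates and the learner's seed. At least $D/2$ points receive at most $2N/D$ labels. At each of them, the KL divergence between the two laws of the labels is at most $32\gamma^2N/D\le\frac12\log U$. The Bretagnolle–Huber inequality bounds the Bayes error for $\sigma_x$ below by $\frac14e^{-\mathrm{KL}}\ge1/(4\sqrt U)$.

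Guess $\sigma_x$ by comparing the learner's mean forecast at $x$ with $1/2$. Given all labels, the signs are independent, and the posterior of each depends only on the labels at its point. The number of wrong guesses therefore stochastically dominates a sum of independent Bernoulli variables with mean at least $D/(8\sqrt U)\ge8d$. By Chebyshev's inequality, there are at least $2d$ wrong guesses with probability at least $7/9$.

Some $d$ of these points share a sign. On the uniform target over them, the mean forecast is wrong by at least $\gamma$. ∎

For fixed $\epsilon$, averaging a constant number of runs turns this evaluator into a recalibrator that reports a constant confidence. So the dependence on $n$, $m$ and $U$ is also optimal under the recalibration hypothesis.

**The cost of combining models.** One might hope to combine models more cheaply by keeping the target data. In general this is impossible. The construction uses small-bias sets (Naor and Naor, 1993).

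**Theorem 6.** *For every $\epsilon\in(0,1/4]$ there are $c_\epsilon,C_\epsilon>0$ such that the following holds for all $n,m\ge C_\epsilon$. There are two binary models satisfying (A1)–(A3) with $U=2$ such that every learner using at most $c_\epsilon nm$ labeled source and unlabeled target examples has $\mathrm{ECE}_q\ge1/8$ with probability at least $1/3$, on some instance in their union.*

*Proof.* Let $\theta=\epsilon/4$, and let $r$ be the integer part of a sufficiently small multiple of $nm$, the multiple depending on $\epsilon$. Write $\chi_a(z)=(-1)^{a\cdot z}$ on $\mathbb F_2^r$, and put $d=\lceil4r/\theta^4\rceil$. By Hoeffding's inequality and a union bound, there are $z_1,\dots,z_d$ with $|\frac1d\sum_i\chi_c(z_i)|\le\theta^2$ for all $c\ne0$.

A covariate is a pair $(i,\rho)$, with $i\in[d]\sqcup\mathbb F_2^r$ and $\rho=\pm1$. On the second part, set $z_i=i$. Under $p$, the index is uniform within a uniformly chosen part, and $\rho$ is an independent uniform sign. Both models have the labelers $y=\rho\chi_a(z_i)$, for $a\in\mathbb F_2^r$.

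Let $s^+\equiv1$, and let $s^-$ equal $1$ on the first part and $-1$ on the second. The targets of model $\pm$ are the distributions $q_b^\pm$, which draw $i$ as $p$ does and set $\rho=s^\pm(i)\chi_b(z_i)$.

We will use the following fact twice:

$$
|H|\le1\quad\Longrightarrow\quad \#\{c:|\mathbb E_p[s^\pm\chi_cH]|>\theta\}\le2/\theta^2 .
\tag{9}
$$

Indeed, distinct characters have correlation at most $\theta^2/2$ in absolute value under $p$. If the count is $L$, applying Cauchy–Schwarz to a signed sum of these characters gives $L^2\theta^2\le L+L^2\theta^2/2$.

*Each model has an evaluator.* Given $h$, let $H=h_{+1}-h_{-1}$. The target accuracy is $(1+\mathbb E_q[yH])/2$. Since $q/p=1+\rho s^\pm\chi_b$,

$$
\mathbb E_q[yH]=\mathbb E_p[yH]+G(a+b),\qquad G(c)=\mathbb E_p[s^\pm\chi_cH].
$$

The source sample estimates the first term with mean absolute error at most $\theta$. The function $G$ is known.

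A source example and a target example with the same index $i\in[d]$ reveal $\chi_{a+b}(z_i)$. Choose $t$ with $(2/\theta^2)(3/4)^t\le\theta$, and split the samples into $t$ groups of sizes $n'=\lfloor n/t\rfloor$ and $m'=\lfloor m/t\rfloor$. In each group, the number of such matches has mean $n'm'/(4d)$. Its variance divided by its squared mean is at most

$$
\frac{4d}{n'm'}+\frac1{n'}+\frac1{m'},
$$

which our constants make at most $\theta/t$. Thus every group has a match, except with probability $\theta$. By symmetry, the first matches in the groups have independent uniform indices. Each $c\ne a+b$ agrees with all of them with probability at most $(3/4)^t$.

Estimate $G(a+b)$ by $G(c)$ if some $c$ with $|G(c)|>\theta$ agrees with these matches, and by $0$ otherwise. By (9), the error is at most $\theta$, except with probability $2\theta$. After clipping to $[0,1]$, the resulting estimate of accuracy has mean absolute error at most $3\theta\le\epsilon$.

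*The union is hard.* Draw $a=b$ uniformly, and allow $N\le r/2$ examples in total. Label $+1$ has target probability $1$ in the first model and $1/2$ in the second.

Except with probability $2^{N-r}\le1/16$, the vectors sampled from the second part are linearly independent modulo the span of those sampled from the first. In that case, some $\chi_{a_0}$ equals $-1$ on the target vectors from the second part and $1$ on all other sampled vectors. Substituting $a+a_0$ for $a$ shows that the data have the same conditional law in the two models. The two laws of the data are therefore within total variation $1/16$.

Let $F(x)$ be the learner's mean forecast of label $+1$. The number $\mathbb E_pF$ is a statistic of the data and the seed. So, in one of the models, it misses the target probability of $+1$ by at least $1/4$ with probability at least $15/32$.

Finally, $\mathbb E_qF-\mathbb E_pF=\mathbb E_p[s^\pm\chi_a\rho F]$. Given the data, $a$ is uniform on at least $2^{r-N}$ values. For large $C_\epsilon$, (9) shows that this difference is at most $\theta\le1/16$ in absolute value, except with probability $1/16$. Hence $\mathrm{ECE}_q\ge3/16$ with probability at least $13/32$. ∎

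## 7 Conclusion

For a known source and bounded weights, in models that restrict the labeler and the target separately, the unlabeled target examples used for recalibration can always be exchanged for source labels. At fixed accuracy and for $n\gtrsim U$, the worst-case cost is $\Theta(nm\log U)$. The resulting forecaster serves all targets and hedges across models. It remains open whether deterministic forecasters attain the same label bound, and whether the factor $\epsilon^{-2}$ can be reduced when the evaluator has small variance as well as small bias.

## Appendix A Additional Results

### A.1 Which Models Have Evaluators?

Fix a model satisfying (A1) and (A2), with $\mathcal Q$ closed. Define

$$
d_h(\eta,\eta')=\max_{q\in\mathcal Q}|\mathbb E_q\langle\eta-\eta',h\rangle| .
$$

Let $\mathsf H(\gamma)$ be the logarithm of the largest size of a subset of $\mathcal F$ whose pairwise $d_h$-distances exceed $\gamma$, maximized over $h$. For fixed $h$, this is a packing version of the entropy of Hu et al. (2022). The second half of the next result is the standard minimum-distance argument (Yatracos, 1985).

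**Proposition 7.** *Let $\epsilon,\gamma\in(0,1/2)$. If the model has an $(n,m,\epsilon)$-evaluator with $n,m\ge1$, then*

$$
\mathsf H(6\epsilon)=O(nm\log U\log K/\epsilon^2).
$$

*Conversely, it has an $(n,1,6\gamma)$-evaluator with $n=O\big(U(\mathsf H(\gamma)+\log(1/\gamma))/\gamma^2\big)$.*

Thus the smallest feasible $nm$ lies between $\mathsf H(6\epsilon)$ and $1+\mathsf H(\epsilon/6)$, up to factors depending only on $\epsilon$, $U$ and $K$.

*Proof.* Apply Theorem 1 with $M=1$, the single probe $h$, $\delta=\epsilon$ and $\beta=1/2$. With probability at least $1/2$, the mean forecast is within $3\epsilon$ of $\eta$ in $d_h$. It then identifies $\eta$ within any packing at scale $6\epsilon$. The source covariates have a law independent of $\eta$, and there are only $K^N$ label sequences. So the packing has at most $2K^N$ members.

Conversely, take a maximal packing at scale $\gamma$, which is also a $\gamma$-cover. For each pair of members, choose a target attaining their distance. By importance weighting and Bernstein's inequality, we can estimate the accuracy of $h$ on all these targets to within $\gamma$, except with probability $\gamma$.

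Choose a member $\eta'$ that agrees with all estimates to within $2\gamma$. The member nearest to $\eta$ qualifies, and $\eta'$ is within $4\gamma$ of it. Hence $d_h(\eta',\eta)\le5\gamma$. Return $\langle\eta'(x),h(x)\rangle$ at one target example $x$. ∎

### A.2 Limits of the Reduction

**Proposition 8.** *For every $N$ and $\epsilon\in(0,1/2)$, there are examples with $U=6$ of the following kinds. In (a)–(c), a learner receives $N$ labeled source examples and no other data.*

*(a) Accuracy only. In a model with known $p$, the best constant classifier can be found from $m$ target examples with probability at least $1-0.9^m$. Every learner falls at least $0.4$ short of its accuracy, in expectation, on some instance.*

*(b) Coupled labeler and target. A set of pairs $(\eta,q)$ that is not a product, with known $p$, has a $(1,O(\log(1/\epsilon)),\epsilon)$-evaluator. Every learner has expected ECE at least $0.4$ on some instance.*

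*(c) Unknown source. The conclusions of (b) hold for a product $\mathcal F\times\mathcal D$ with unknown $p$.*

*(d) Computation. If pseudorandom functions exist, there is a sequence of models with known $p$ and polynomial-time evaluators for which the following holds. Every polynomial-time learner that uses no target data and outputs a polynomial-time forecaster eventually has expected ECE at least $0.4$ on some instance.*

*Proof.* Under the source, let $x=(t,\rho,z)$ have independent coordinates, with a uniform tag $t\in\{-1,0,1\}$ and a uniform sign $\rho$. A sign function $\sigma$ defines the labeler $y=\rho\sigma(z)$. For $s=\pm1$, the target $q_{\sigma,s}$ keeps the law of $z$ and sets $\rho=s\sigma(z)$. Independently, it sets $t=s$ with probability $0.1$ and $t=0$ otherwise. Its weights are at most $6$. When the labeler and target use the same $\sigma$, every target label equals $s$.

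Draw $s$ uniformly and $\sigma$ from a prior. Suppose that, except with probability $0.1$, the sign $\sigma(z)$ is uniform given the learner's data and a fresh $z$. Outside that exception, an untagged target example carries no information about $s$. The learner therefore assigns the correct label an average probability of at most $0.2+0.8/2=0.6$. This gives each lower bound once the supposition is checked.

*(a)* Let $z$ be uniform on $\mathbb F_2^{N+4}$. Let the labeler and target use arbitrary characters $\chi_a$ and $\chi_b$. The target label is $s\chi_{a+b}(z)$, so $s$ is a best constant, and any nonzero tag reveals it. For the lower bound, take $a=b$ uniform. A fresh $z$ lies outside the span of the sample with probability at least $15/16$.

*(b)* Restrict (a) to $a=b$. The evaluator reads $s$ from the tags, and returns $h(x)_s$ at one further target example.

*(c)* Split a large field $\mathbb F$ of characteristic two into equal halves $V,V'$. Fix a bijection $v\mapsto v'$ between them and a balanced map $\operatorname{sgn}:\mathbb F\to\{\pm1\}$. For a polynomial $P$ of degree below $2N+2$, let the source $p_P$ draw $z=(v,P(v))$ with $v$ uniform on $V$, and put $\sigma_P(z)=\operatorname{sgn}P(v')$. The labeler $\eta_P$ outputs $\rho\sigma_P(z)$ on the graph of $P$, and a third label $0$ elsewhere. Let $\mathcal F$ contain all $\eta_P$, and let $\mathcal D$ pair each $p_P$ with its two targets $q_{\sigma_P,s}$.

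If the source and labeler use different polynomials, the label is $0$ in both domains, except with probability $(2N+2)/|V|$. So one source label and the target tags determine the target label with probability at least $1-\epsilon$, and the evaluator proceeds as in (b). For uniform $P$, any $2N+2$ values are independent and uniform. Hence $\sigma_P(z)$ is uniform whenever $v$ is new, which has probability at least $1-N/|V|\ge0.9$.

*(d)* Let $z$ be uniform on $\{0,1\}^r$, and let the labeler and target use pseudorandom functions with arbitrary keys $a,b\in\{0,1\}^r$. Append a coordinate $(i,c)\in[r]\times\{0,1\}$. It is uniform, except that $c=b_i$ on tagged target examples. The evaluator reads $b$ and $s$ from $O(r\log(r/\epsilon))$ target examples. It then knows the weights, and returns a clipped importance-weighted average over $O(\epsilon^{-2})$ labels.

For the lower bound, take $a=b$ uniform. Training and prediction on an untagged example can be simulated with oracle access to $\sigma$. Replacing $\sigma$ by a truly random function therefore changes the learner's success probability on such an example by $o(1)$. Its overall success probability is at most $0.55+o(1)$. ∎
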